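\documentclass[11pt,aps,pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{protocol}{Algorithm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2^n}
\newcommand{\Da}{\Delta\mathbf{a}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A short proof of the sample complexity of graph-diagonal
characterization via Bell sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The diagonal of a noisy graph state in the graph basis describes the errors
that the state suffered on its way across a quantum network. Wang \emph{et al.}
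proved that, at fidelity above $1/2$, Bell sampling estimates this diagonal to
$\ell_2$ error $\varepsilon$ with failure probability $\delta$ from
$\mathcal{O}((n+\log(1/\delta))/\varepsilon^4)$ copies of the $n$-qubit state.
We give a shorter, self-contained proof for the same estimator under the same
hypothesis. The proof bounds one exponential moment by convexity. It uses no
union bound and no concentration inequality for vectors or martingales, and it
removes the dependence on $n$: $\lceil 2\ln(2/\delta)/\varepsilon^4\rceil$ pairs
of copies suffice. This is optimal for Bell sampling up to a constant factor.
The same argument recovers the recent $\ell_2$ upper bound of Moreno, Elkouss
and Soeda. Finally, if the protocol may be changed, a second short argument
gives the original sample complexity from single copies, with no assumption on
the fidelity.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

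Many proposals for quantum networks supply their users with graph states, in
which every node holds a qubit and a graph specifies the
entanglement~\cite{Hein04,Pirker18}. These states arrive with noise, and the
users need to know how much and of what kind. Full tomography takes
exponentially many copies~\cite{Haah17}. For many purposes, however, the
diagonal of the state in the graph basis is enough. It gives the probabilities
of the error syndromes, and it is the input to multipartite
distillation~\cite{Aschauer05}. The difficulty is that the graph basis is
entangled, while each node can measure only its own qubits.

Several tools address related tasks. Direct fidelity estimation finds one
diagonal element by measuring random stabilizers~\cite{Flammia11}. The error
rates of a Pauli channel can be recovered from its eigenvalues by a
Walsh--Hadamard transform~\cite{Flammia20}, or by population
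recovery~\cite{Flammia21}. Bell sampling~\cite{Montanaro17,Hangleiter24} acts
on two copies and is local to each node. Huang, Kueng and Preskill used it to
estimate the magnitudes of all Pauli expectation values at once~\cite{Huang21}.

Wang \emph{et al.}~\cite{Wang25} built on the last of these tools in their
protocol, Bell Sampling for Quantum Networks (BSQN). Their main result,
Theorem~2 of Ref.~\cite{Wang25}, concerns states of fidelity above $1/2$. It
says that BSQN reaches $\ell_2$ error at most $\varepsilon$, with probability
at least $1-\delta$, from
\begin{equation}\label{eq:original}
  \mathcal{O}\!\left(\frac{n+\log(1/\delta)}{\varepsilon^4}\right)
\end{equation}
copies. Their proof makes all $2^n$ stabilizer estimates accurate
simultaneously, and the union bound that does so produces the term $n$.

The closest later work is that of Moreno, Elkouss and Soeda~\cite{Moreno26}.
They observed that it suffices to control the norm of the vector of stabilizer
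errors, and obtained the dimension-free bound
$\mathcal{O}(\log(1/\delta)/(w_*^2\varepsilon^2))$. Here $w_*$ is the smallest
stabilizer expectation value. Their bound is better when $w_*$ is bounded away
from zero. It does not imply Eq.~\eqref{eq:original}, because $w_*$ can be
arbitrarily small at fidelity above $1/2$.

In this work, we prove Eq.~\eqref{eq:original} by reducing it to a statement
about one biased coin. The squared error of BSQN is at most an average of $2^n$
coin-tossing errors. By convexity, the exponential moment of an average is at
most the average of the exponential moments, however the terms are correlated.
Markov's inequality then bounds the failure probability after $N$ rounds by
$2e^{-N\varepsilon^4/2}$, where Ref.~\cite{Wang25} has
$2^{n+1}e^{-N\varepsilon^4/2}$.

Section~\ref{sec:prelim} fixes the notation and derives the three standard
facts that we use. Section~\ref{sec:estimating} states the main theorem,
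compares its proof with the earlier ones, and gives some complements.
Section~\ref{sec:summary} concludes. The whole proof of the main theorem
consists of Section~\ref{sec:prelim} and Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $x$ and $b$ range over $\F=\{0,1\}^n$, $x\cdot b$ is their inner
product modulo $2$, and $\varepsilon,\delta\in(0,1)$.

\subsection{Graph states}

\begin{definition}[Graph state and graph basis~\cite{Hein04}]
Let $G$ be a simple graph on $\{1,\dots,n\}$. The graph state $\ket{\Phi_0}$ is
the common $+1$ eigenvector of the commuting operators
$S_v=X_v\prod_{u\sim v}Z_u$. The graph basis and the stabilizer elements are
\[
  \ket{\Phi_b}=Z^b\ket{\Phi_0},\qquad P_x=\prod_v S_v^{x_v},
  \qquad\text{where } Z^b=\prod_v Z_v^{b_v}.
\]
\end{definition}

Each $P_x$ has the form $\pm\sigma_1\otimes\dots\otimes\sigma_n$ with
$\sigma_v\in\{I,X,Y,Z\}$, and we keep the sign.\footnote{For example,
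$S_1S_2S_3=-Y\otimes X\otimes Y$ on the three-vertex path.
Reference~\cite{Wang25} writes stabilizers modulo phases. Its formulas should
be read with the signed products $P_x$, as in its Appendix~F.}
The operator $S_v$ anticommutes with $Z_v$ and commutes with every other $Z_u$.
Hence $P_x\ket{\Phi_b}=(-1)^{x\cdot b}\ket{\Phi_b}$. Different strings $b$ give
different eigenvalue patterns, so the vectors $\ket{\Phi_b}$ form an
orthonormal basis.

For an arbitrary $n$-qubit state $\rho$, put
$a_b=\bra{\Phi_b}\rho\ket{\Phi_b}$. Then $\mathbf{a}=(a_b)$ is a probability
vector, and $a_0$ is the fidelity. Taking a trace in the graph basis gives
\begin{equation}\label{eq:w}
  w_x\equiv\Tr(\rho P_x)=\sum_b(-1)^{x\cdot b}a_b .
\end{equation}

\subsection{Bell sampling}

\begin{definition}[Bell sampling~\cite{Montanaro17}]
In one round of Bell sampling, the network receives a fresh pair
$\rho\otimes\rho$, and each node measures its two qubits in the Bell basis.
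\end{definition}

Each Bell state is a $\pm1$ eigenvector of $\sigma\otimes\sigma$ for every
$\sigma\in\{I,X,Y,Z\}$. The operator
$P_x\otimes P_x=\bigotimes_v(\sigma_v\otimes\sigma_v)$ is therefore diagonal in
the measured basis. So a round reveals, for every $x$, an eigenvalue
$\xi_x\in\{\pm1\}$ of this operator, and
\begin{equation}\label{eq:bell}
  \E\,\xi_x=\Tr[(\rho\otimes\rho)(P_x\otimes P_x)]=w_x^2 .
\end{equation}
Different rounds are independent. Within a round the $\xi_x$ are correlated,
but this will not matter.

\subsection{Exponential moments}

The following is Hoeffding's lemma~\cite{Hoeffding63}, with its usual proof.

\begin{lemma}\label{lem:mgf}
Let $\xi^{(1)},\dots,\xi^{(N)}$ be independent copies of a random variable
$\xi\in[-1,1]$ with mean $m$, and let $D=\frac1N\sum_j\xi^{(j)}-m$. Then
$\E\,e^{\lambda D}\le e^{\lambda^2/(2N)}$ for every real $\lambda$.
\end{lemma}

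\begin{proof}
The function $g(t)=\E\,e^{t\xi}$ satisfies $(\ln g)''\le g''/g\le1$. Taylor's
theorem gives $\ln g(t)\le mt+t^2/2$. Set $t=\lambda/N$ and multiply over the
$N$ copies.
\end{proof}

\section{Estimating the graph-diagonal elements}\label{sec:estimating}

We analyze the protocol of Ref.~\cite{Wang25} without changing its measurements
or its post-processing.

\begin{protocol}[BSQN~\cite{Wang25}]\label{alg}
Run $N$ rounds of Bell sampling. For each $x$, let $\hat c_x$ be the mean of
the $N$ observed values of $\xi_x$. Output the vector $\hat{\mathbf a}$ given by
\begin{equation}\label{eq:estimator}
  \hat w_x=\sqrt{\max(\hat c_x,0)},\qquad
  \hat a_b=\frac1{2^n}\sum_x(-1)^{x\cdot b}\,\hat w_x .
\end{equation}
\end{protocol}

We write $\Da=\hat{\mathbf a}-\mathbf a$ for the error of an estimate.

\subsection{Sample complexity}

\begin{theorem}\label{thm:main}
For every graph and every state $\rho$ with $a_0\ge1/2$, the output of
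Algorithm~\ref{alg} satisfies
\[
  \Pr(\|\Da\|_2\ge\varepsilon)\le 2e^{-N\varepsilon^4/2}.
\]
Thus $N=\lceil2\ln(2/\delta)/\varepsilon^4\rceil$ rounds give
$\|\Da\|_2\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

A round uses two copies, and $\ln(2/\delta)\le n+\ln(1/\delta)$. Hence
Theorem~\ref{thm:main} contains Theorem~2 of Ref.~\cite{Wang25}. The proof, in
Appendix~\ref{app:main}, shows that $\|\Da\|_2^2$ is at most the average of
$|\hat c_x-w_x^2|$ over $x$, and then exponentiates.

Three deterministic observations in the proof come from Ref.~\cite{Wang25}, and
each is rederived in one line. They are the positivity of $w_x$, the inequality
for square roots (also used in Ref.~\cite{Huang21}), and the orthogonality of
the transform (also used in Ref.~\cite{Flammia20}). The other parts of that
proof are not needed. Equation~\eqref{eq:w} replaces the expansion of $\rho$ in
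$4^n$ Pauli operators and the coset argument that selects the stabilizers among
them. It also exhibits the transform as a tensor power of the Hadamard gate,
which replaces the counting argument for its inverse. Most importantly, we never
ask that all the estimates $\hat c_x$ be accurate, so there is no union bound.

The observation that an averaged error suffices is due to
Ref.~\cite{Moreno26}, which cites McDiarmid's
inequality~\cite{McDiarmid89} among its tools. A proof by that method needs a
bound on the expected error, a bound on the influence of one round, and the
martingale argument behind the inequality. Here one use of convexity does the
work of all three. Moving an average out of an exponential in this way is a
standard device, familiar from PAC-Bayesian bounds~\cite{McAllester99}. Our
contribution is to notice that it settles the analysis of BSQN.

\subsection{Refined and matching bounds}

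Let $w_*=\min_x w_x$. A different convex function in the same proof gives the
upper bound in Theorem~1 of Ref.~\cite{Moreno26}.

\begin{theorem}\label{thm:gap}
If $a_0\ge1/2$, the output of Algorithm~\ref{alg} satisfies
\[
  \Pr(\|\Da\|_2\ge\varepsilon)\le
  2\exp\!\left(-\tfrac12N\varepsilon^2\max(\varepsilon,w_*)^2\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:gap}. Reference~\cite{Moreno26} also projects
$\hat{\mathbf a}$ onto the probability simplex. This cannot increase the
$\ell_2$ error, so that variant is covered too. The next theorem shows that the
short proof loses only a constant factor.

\begin{theorem}\label{thm:lower}
Fix a graph, let $\varepsilon\le1/4$ and $0\le\gamma\le1/4$. Suppose that an
estimator sees only the outcomes of $N$ rounds of Bell sampling. Suppose also
that it achieves $\|\Da\|_2\le\varepsilon$ with probability at least $1-\delta$
for every state with $a_0>1/2$ and $w_*\ge\gamma$. Then
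\[
  N\ge\frac{\ln(1/(4\delta))}{226\,\varepsilon^2\max(\varepsilon,\gamma)^2}.
\]
\end{theorem}

The case $\gamma=0$ matches Theorem~\ref{thm:main}. It confirms the remark in
Ref.~\cite{Wang25} that Bell sampling cannot avoid the factor
$\varepsilon^{-4}$, as a worst-case statement. The proof, in
Appendix~\ref{app:lower}, compares two states with a single possible error.

\subsection{Estimation from a few stabilizers}

Theorem~3 of Ref.~\cite{Wang25}, on estimating one element $a_b$, no longer
needs its own analysis. As in Ref.~\cite{Moreno26}, it follows from the bound
on the whole vector. Lemma~\ref{lem:mgf} and Markov's inequality with
$\lambda=\pm Nt$ give Hoeffding's inequality,
\begin{equation}\label{eq:hoeffding}
  \Pr(|D|\ge t)\le2e^{-Nt^2/2}\qquad(t>0).
\end{equation}
Let $\tilde a_b$ be the mean of $(-1)^{x\cdot b}\hat w_x$ over
$M=\lceil2\ln(2/\delta)/\varepsilon^2\rceil$ independent uniform strings $x$.
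Given the Bell outcomes, these terms are independent, lie in $[-1,1]$, and have
mean $\hat a_b$. So $|\tilde a_b-\hat a_b|\le\varepsilon$ except with
probability $\delta$. With $N$ as in Theorem~\ref{thm:main}, it follows that
$|\tilde a_b-a_b|\le2\varepsilon$ with probability at least $1-2\delta$.

\subsection{Estimation from single copies}

One may ask only for some node-local protocol that attains
Eq.~\eqref{eq:original}. The signs, the square roots and the second copy can
then be dropped as well.

\begin{theorem}\label{thm:single}
For every graph, there is a protocol that makes single-qubit Pauli measurements
on $\lceil32\ln(2^{n+1}/\delta)/\varepsilon^4\rceil$ separate copies of an
arbitrary state $\rho$ and achieves $\|\Da\|_2\le\varepsilon$ with probability
at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:single}. It runs direct fidelity
estimation~\cite{Flammia11} for all the states $\ket{\Phi_b}$ on the same data,
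much as Ref.~\cite{Flammia21} does for Pauli error rates. It then passes from
$\ell_\infty$ to $\ell_2$ error, a standard step for vectors in an $\ell_1$
ball~\cite{Donoho94}. The single-copy baseline in Ref.~\cite{Wang25} is
therefore exponentially costly because it measures every stabilizer element,
and not because it uses one copy at a time.

\section{Summary and outlook}\label{sec:summary}

The guarantee for BSQN follows from one deterministic inequality and the
exponential moment of a biased coin. The resulting sample complexity does not
depend on the size of the network, and no other processing of the Bell outcomes
improves it by more than a constant factor in the worst case.

We have not reduced the classical cost: Algorithm~\ref{alg} still computes a
transform of length $2^n$. Reference~\cite{Moreno26} asks whether the optimal
sample complexity can be reached without quantum memory.
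Theorem~\ref{thm:single} gives an upper bound linear in $n$ for that setting,
and we do not know whether it is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We recall the claim: if $a_0\ge1/2$, then
$\Pr(\|\Da\|_2\ge\varepsilon)\le2e^{-N\varepsilon^4/2}$.

\begin{proof}
Put $D_x=\hat c_x-w_x^2$. By Eq.~\eqref{eq:w}, $w_x\ge a_0-(1-a_0)\ge0$. Since
also $\hat w_x\ge0$,
\begin{equation}\label{eq:root}
  (\hat w_x-w_x)^2\le|\hat w_x-w_x|\,(\hat w_x+w_x)
  =|\max(\hat c_x,0)-w_x^2|\le|D_x| .
\end{equation}
The matrix with entries $2^{-n/2}(-1)^{x\cdot b}$ is $H^{\otimes n}$, where $H$
is the Hadamard gate, so it is orthogonal and its own inverse.
Equations~\eqref{eq:w} and~\eqref{eq:estimator} thus give
$\Da=2^{-n/2}H^{\otimes n}(\hat{\mathbf w}-\mathbf w)$, and
\begin{equation}\label{eq:average}
  \|\Da\|_2^2=\frac1{2^n}\sum_x(\hat w_x-w_x)^2\le\frac1{2^n}\sum_x|D_x| .
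\end{equation}
By Eq.~\eqref{eq:bell}, Lemma~\ref{lem:mgf} applies to each $D_x$. For
$\lambda>0$, convexity of the exponential now gives
\[
  \E\,e^{\lambda\|\Da\|_2^2}
  \le\frac1{2^n}\sum_x\E\,e^{\lambda|D_x|}
  \le\frac1{2^n}\sum_x\E\left[e^{\lambda D_x}+e^{-\lambda D_x}\right]
  \le2e^{\lambda^2/(2N)} .
\]
By Markov's inequality,
$\Pr(\|\Da\|_2\ge\varepsilon)\le2e^{\lambda^2/(2N)-\lambda\varepsilon^2}$.
Take $\lambda=N\varepsilon^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

In view of Theorem~\ref{thm:main}, it remains to prove the bound
$2e^{-Nw_*^2\varepsilon^2/2}$ when $w_*>0$. We borrow the choice of the
hyperbolic cosine from Pinelis~\cite{Pinelis94}, but do not use his martingale
inequality.

\begin{proof}
Equation~\eqref{eq:root} also shows that $w_*|\hat w_x-w_x|\le|D_x|$. The
equality in Eq.~\eqref{eq:average} then gives
$w_*^2\|\Da\|_2^2\le2^{-n}\sum_xD_x^2$. The function
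$u\mapsto\cosh(\lambda\sqrt u)=\sum_k\lambda^{2k}u^k/(2k)!$ is increasing and
convex for $u\ge0$. Hence, for $\lambda>0$,
\[
  \E\,e^{\lambda w_*\|\Da\|_2}
  \le2\,\E\cosh(\lambda w_*\|\Da\|_2)
  \le\frac2{2^n}\sum_x\E\cosh(\lambda D_x)
  \le2e^{\lambda^2/(2N)} .
\]
Apply Markov's inequality with $\lambda=Nw_*\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the two-point method and two textbook inequalities; see Chapter~2 of
Ref.~\cite{Tsybakov09}. For distributions $\mu,\nu$ and any event $A$, the
Bretagnolle--Huber inequality states that
$\mu(A)+\nu(A^c)\ge\frac12e^{-\mathrm{KL}(\mu\|\nu)}$. Moreover,
$\mathrm{KL}(\mu\|\nu)\le\chi^2(\mu\|\nu)=\sum_i(\mu_i-\nu_i)^2/\nu_i$.

\begin{proof}
Fix $b\ne0$. For $0<u\le1$, the state
\[
  \rho_u=\frac{1+u}2\ket{\Phi_0}\bra{\Phi_0}
        +\frac{1-u}2\ket{\Phi_b}\bra{\Phi_b}
\]
has $a_0>1/2$ and $w_*=u$. The unitary $Z^b\otimes Z^b$ is diagonal in the Bell
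basis, so it does not change outcome probabilities. It exchanges
$\ket{\Phi_0}\ket{\Phi_0}$ with $\ket{\Phi_b}\ket{\Phi_b}$, and
$\ket{\Phi_0}\ket{\Phi_b}$ with $\ket{\Phi_b}\ket{\Phi_0}$. The law of a Bell
outcome therefore depends only on whether the labels of the two copies agree,
which they do with probability $(1+u^2)/2$. So a round can be simulated,
without knowing $u$, from one toss of a $\pm1$ coin with mean $u^2$.

Take $u=\max(\varepsilon,\gamma)\le1/4$ and $u'=u+3\varepsilon\le1$. The
diagonals of $\rho_u$ and $\rho_{u'}$ are at distance
$3\varepsilon/\sqrt2>2\varepsilon$. The estimator thus distinguishes the two
coins from $N$ tosses, with error probability at most $\delta$ in each case.
The divergence of one toss of the second coin from one toss of the first is at
most
\[
  \chi^2=\frac{(u'^2-u^2)^2}{1-u^4}
  \le\frac{256}{255}(15\varepsilon u)^2\le226\,\varepsilon^2u^2 .
\]
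Divergences add over independent tosses, so
$2\delta\ge\frac12e^{-226N\varepsilon^2u^2}$. This is the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

\begin{proof}
For each of $N$ copies, draw a uniform $x$ and write
$P_x=\pm\sigma_1\otimes\dots\otimes\sigma_n$. Node $v$ measures $\sigma_v$,
reporting $+1$ if $\sigma_v=I$. Let $\zeta$ be the product of the outcomes and
the sign of $P_x$, so that $\E[\zeta\mid x]=w_x$. Inverting Eq.~\eqref{eq:w} as
in Appendix~\ref{app:main} shows that the $\pm1$ variable
$(-1)^{x\cdot b}\zeta$ has mean $2^{-n}\sum_x(-1)^{x\cdot b}w_x=a_b$. Let
$\bar a_b$ be its empirical mean. By Eq.~\eqref{eq:hoeffding} and a union bound
over $b$, we have $\|\bar{\mathbf a}-\mathbf a\|_\infty\le\varepsilon^2/4$,
except with probability at most $2^{n+1}e^{-N\varepsilon^4/32}\le\delta$.

Output a probability vector $\hat{\mathbf a}$ closest to $\bar{\mathbf a}$ in
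$\ell_\infty$. Since $\mathbf a$ is a candidate,
$\|\Da\|_\infty\le\varepsilon^2/2$ on the event above. Therefore
$\|\Da\|_2^2\le\|\Da\|_1\|\Da\|_\infty\le2\cdot\varepsilon^2/2=\varepsilon^2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Hein04} M. Hein, J. Eisert, and H. J. Briegel, Multiparty entanglement
in graph states, Phys. Rev. A \textbf{69}, 062311 (2004).

\bibitem{Pirker18} A. Pirker, J. Walln\"ofer, and W. D\"ur, Modular
architectures for quantum networks, New J. Phys. \textbf{20}, 053054 (2018).

\bibitem{Haah17} J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, Sample-optimal
tomography of quantum states, IEEE Trans. Inf. Theory \textbf{63}, 5628 (2017).

\bibitem{Aschauer05} H. Aschauer, W. D\"ur, and H.-J. Briegel, Multiparticle
entanglement purification for two-colorable graph states, Phys. Rev. A
\textbf{71}, 012319 (2005).

\bibitem{Flammia11} S. T. Flammia and Y.-K. Liu, Direct fidelity estimation
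from few Pauli measurements, Phys. Rev. Lett. \textbf{106}, 230501 (2011).

\bibitem{Flammia20} S. T. Flammia and J. J. Wallman, Efficient estimation of
Pauli channels, ACM Trans. Quantum Comput. \textbf{1}, 3 (2020),
arXiv:1907.12976.

\bibitem{Flammia21} S. T. Flammia and R. O'Donnell, Pauli error estimation via
population recovery, Quantum \textbf{5}, 549 (2021), arXiv:2105.02885.

\bibitem{Montanaro17} A. Montanaro, Learning stabilizer states by Bell
sampling, arXiv:1707.04012 (2017).

\bibitem{Hangleiter24} D. Hangleiter and M. J. Gullans, Bell sampling from
quantum circuits, Phys. Rev. Lett. \textbf{133}, 020601 (2024).

\bibitem{Huang21} H.-Y. Huang, R. Kueng, and J. Preskill, Information-theoretic
bounds on quantum advantage in machine learning, Phys. Rev. Lett. \textbf{126},
190505 (2021).

\bibitem{Wang25} Z. J. Wang, J. C. A. Casapao, N. Benchasattabuse, A. G. Maity,
J. Tura, A. Soeda, M. Hajdu\v{s}ek, R. Van Meter, and D. Elkouss, Efficient
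graph-diagonal characterization of noisy states distributed over quantum
networks via Bell sampling, arXiv:2512.06650 (2025).

\bibitem{Moreno26} M. Moreno, D. Elkouss, and A. Soeda, Optimal
characterization of graph-diagonal states for quantum networks,
arXiv:2612.13352 (2026).

\bibitem{Hoeffding63} W. Hoeffding, Probability inequalities for sums of
bounded random variables, J. Am. Stat. Assoc. \textbf{58}, 13 (1963).

\bibitem{McDiarmid89} C. McDiarmid, On the method of bounded differences, in
\emph{Surveys in Combinatorics, 1989} (Cambridge University Press, 1989),
pp.~148--188.

\bibitem{McAllester99} D. A. McAllester, PAC-Bayesian model averaging, in
\emph{Proceedings of the 12th Annual Conference on Computational Learning
Theory} (ACM, 1999), pp.~164--170.

\bibitem{Donoho94} D. L. Donoho and I. M. Johnstone, Minimax risk over
$\ell_p$-balls for $\ell_q$-error, Probab. Theory Relat. Fields \textbf{99},
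277 (1994).

\bibitem{Pinelis94} I. Pinelis, Optimum bounds for the distributions of
martingales in Banach spaces, Ann. Probab. \textbf{22}, 1679 (1994).

\bibitem{Tsybakov09} A. B. Tsybakov, \emph{Introduction to Nonparametric
Estimation} (Springer, 2009).

\end{thebibliography}

\end{document}
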